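# Set-to-Set Effective Conductances Determine the Linear Dynamics of Positively Weighted Networks, Uniformly in Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of a network is determined by approximate values of the effective conductances between its node sets. Consider two connected undirected graphs with positive weights on the same $n$ nodes. Let $\varepsilon$ be the largest relative difference between their set-to-set effective conductances. Let $\eta$ be the largest operator-norm difference between their normalized resolvents, over all assignments of inertia to the nodes. It is proved that $\varepsilon/4\le\eta\le15\sqrt{\varepsilon}$, whatever the size, topology or weights, and that both exponents are optimal. Hence these static quantities determine every natural frequency and the damped frequency response of the linearized swing equations, with errors independent of $n$. The corresponding statement for the Laplacian quadratic form is false. When the conductances agree within any fixed tolerance in $(0,1)$, the two forms agree within a factor $O(\log n)$, and this order is attained by two isomorphic graphs. The forms do agree within $1+o(1)$ when $\varepsilon=o(1/\log^2 n)$.

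## I. Introduction

Effective resistance summarizes in one number all the paths that join two nodes [2]. Many network phenomena involve groups of nodes instead, a standard example being an inter-area oscillation in a power system. For this reason Song, Hill and Liu [1] studied the effective conductance between two disjoint node sets. They showed that its signs decide Laplacian definiteness and small-disturbance stability. They also used its magnitude as a measure of coupling in dispatch, on the basis of a model with two coherent groups of generators.

This leaves a basic question. Without coherency, how much of the dynamics do the magnitudes capture? Exact values determine the graph, since they include all cut weights. The real issue is whether a small relative error in every conductance can hide a large change in the dynamics of a large network.

Earlier work gives partial answers. Maz'ya's isocapacitary inequality [4] and its graph versions [5], [6] recover the smallest nonzero eigenvalue within a constant factor. Bounds for the $k$th eigenvalue in terms of $k$ disjoint sets have constants that depend on $k$ [7], [8]. Approximate cut weights [9] do not control slow modes [10], although they give additive spectral estimates [11]. Spectral approximation [10] controls the dynamics, but it assumes agreement on every vector. For relaxed Dirichlet problems in the continuum, Dal Maso [12] related convergence of capacities to variational convergence, without rates. Fornace and Lindsey [13] bound the dynamical error of Markov chain compression by an error in the inverse Laplacian. To our knowledge, no size-independent estimate of the full response from set-to-set conductances was known.

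The paper makes three contributions, all for connected undirected graphs with positive weights.

1) Two networks have nearly equal responses for every inertia assignment if and only if all their set-to-set conductances are nearly equal. The constants are absolute and the exponents are optimal (Theorem 1). Even when the conductances agree only within a factor $\kappa$, every eigenvalue agrees within $40\kappa$ (Theorem 2).

2) This equivalence is strictly weaker than spectral approximation. At any fixed tolerance, the conductances determine the Laplacian within a factor of order $\log n$ and no better (Theorems 3 and 4).

3) For lossless power networks with line angles below $\pi/2$, the conductances control all linearized modes and the damped frequency response. No coherency, spectral gap or uniform damping is assumed (Theorem 5).

Section II sets up the problem. Section III treats the network response, Section IV the Laplacian, and Section V power networks. Section VI concludes. The proofs for Section IV are in the Appendix.

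## II. Background and problem setup

### A. Preliminaries and notations

Throughout, $G$ and $H$ are connected undirected graphs with positive edge weights on a common node set $\mathcal V$, where $n=|\mathcal V|\ge2$. Their edge sets may differ. The Laplacian of $G$ is $L_G$, and
$$Q_G(x)=x^*L_Gx=\sum_{(i,j)}w^G_{ij}|x_i-x_j|^2 .$$
The indicator vector of a set $S$ is $e_S$, the upright $\mathrm j$ is the imaginary unit, and $\|\cdot\|$ is the operator norm. For $X\succeq0$ we write $\|x\|_X^2=x^*Xx$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

For disjoint non-empty sets $A,B\subset\mathcal V$, the effective conductance is
$$g_G(A,B)=\min\{Q_G(u):\ u=1\text{ on }A,\ u=0\text{ on }B\}. \tag{1}$$
This equals the Schur complement expression in [1, Definition 2]. The minimizer is called the *potential* of $(A,B)$. It takes values in $[0,1]$. Its current vector $L_Gu$ is nonnegative on $A$, nonpositive on $B$ and zero elsewhere, with totals $\pm g_G(A,B)$ on the two sets. If either set is empty, we put $g_G=0$ and take a constant potential, equal to $0$ or $1$.

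An *inertia matrix* is a nonzero matrix $M=\operatorname{diag}\{m_i\}$ with $m_i\ge0$. Write $m(S)=\sum_{i\in S}m_i$ and
$$K_G=M(L_G+M)^{-1}M .$$
This matrix is symmetric and entrywise nonnegative, and its row sums are $m_i$. Thus $M-K_G$ is again a Laplacian. Completing the square gives
$$x^T(M-K_G)x=\min_u\ \big\{Q_G(u)+\|u-x\|_M^2\big\}. \tag{2}$$

### B. Two distances between networks

**Definition 1 (Conductance Distance & Response Distance).** Let $R_G(M)=M^{1/2}(L_G+M)^{-1}M^{1/2}$. Define
$$\varepsilon=\max_{A,B}\frac{|g_G(A,B)-g_H(A,B)|}{\max\{g_G(A,B),g_H(A,B)\}},\qquad \eta=\sup_M\|R_G(M)-R_H(M)\| .$$
The maximum is over disjoint non-empty sets and the supremum is over inertia matrices.

For $M\succ0$, put $\mathcal L_G=M^{-1/2}L_GM^{-1/2}$ and denote its eigenvalues by $0=\lambda_1^G<\lambda_2^G\le\dots\le\lambda_n^G$. Then $R_G(sM)=s(sI+\mathcal L_G)^{-1}$ for $s>0$. So $\eta$ compares the two networks for all inputs, time scales and inertia distributions.

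The two classical special cases of (1) are cut weights, where $B=\mathcal V\setminus A$, and node-to-node conductances. Even together they do not control $\eta$; see Remark 2.

## III. Characterizing network response by effective conductance

### A. The equivalence theorem

**Theorem 1 (Network Response & Effective Conductance).** For any two connected graphs with positive weights on the same node set,
$$\frac{\varepsilon}{4}\le\eta\le15\sqrt{\varepsilon}. \tag{3}$$

In (1), nodes are tied directly to an ideal source or to ground. In (2), they are tied through finite conductances. The main step is to pass from the first situation to the second without accumulating error over the nodes.

**Definition 2 (Terminal Configuration).** A configuration consists of disjoint, possibly empty sets $A,B$, together with a conductance $m_i\ge0$ and a level $c_i\in\{0,1\}$ at each other node. Nodes in $A\cup B$ are *hard terminals*, and nodes with $m_i>0$ are *soft terminals*. The value of the configuration in $G$ is
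$$F_G=\min\Big\{Q_G(u)+\sum_i m_i(u_i-c_i)^2:\ u=1\text{ on }A,\ u=0\text{ on }B\Big\}.$$

**Lemma 1 (Soft Terminals).** Let $a=\varepsilon/(1-\varepsilon)\le1/27$. Then $|F_G-F_H|\le9aF_H$ for every configuration.

*Proof.* Unmarked quantities refer to $H$, and quantities with a tilde refer to $G$. The minimizer $u$ takes values in $[0,1]$. Let
$$J=\sum_i m_i|u_i-c_i|$$
be the current through the soft terminals. The terminals at level one inject nonnegative currents with total $F$, and those at level zero absorb the same total. Hence $J\le2F$. We prove, by induction on the number of soft terminals, bounds of the form
$$|\tilde F-F|\le aF+bJ. \tag{4}$$
Without soft terminals, (4) follows from Definition 1. If there is only one terminal in total, both values are zero.

*1) Removing one soft terminal.* In the remaining cases fix a soft terminal $v$. Consider three configurations, each with one soft terminal fewer.

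- Configuration $0$ sets $m_v=0$.
- Configuration $1$ makes $v$ a hard terminal at level $c_v$.
- The *probe* makes $v$ a hard terminal at level one and changes the level of every other terminal to zero.

Let the probe have value $g>0$, minimizer $h$ and soft current $\sigma g$, so that $0\le\sigma\le1$. Put
$$x=|u^0_v-c_v|\le1,\qquad p=\frac{m_v}{m_v+g}.$$
In configuration $0$, the cheapest vector with value $u_v^0+\tau$ at $v$ is $u^0+\tau h$, and its cost is $F^0+g\tau^2$. Optimizing over $\tau$ gives
$$u=(1-p)u^0+pu^1,\qquad F=(1-p)F^0+pF^1,\qquad F^1-F^0=gx^2. \tag{5}$$
Each $|u_i-c_i|$ is affine in $u_i\in[0,1]$, and $m_v(1-p)=pg$. Therefore
$$J=(1-p)J^0+pJ^1+pgx,\qquad |J^1-J^0|\le\sigma gx. \tag{6}$$

Suppose that (4) holds for configurations $0$ and $1$, and that $|\tilde g-g|\le\delta g$ with $\delta<1$. Then $|\tilde p-p|\le p\delta/(1-\delta)$. Applying (5) in both graphs yields
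$$\tilde F-F=(1-\tilde p)(\tilde F^0-F^0)+\tilde p(\tilde F^1-F^1)+(\tilde p-p)gx^2 .$$
Bound the first two terms by (4), and then replace $\tilde p$ by $p$ using (5) and (6). This gives
$$|\tilde F-F|\le aF+bJ-bpgx+|\tilde p-p|\big((1+a)gx^2+b\sigma gx\big).$$
So (4) holds for the original configuration provided that
$$\frac{\delta}{1-\delta}\big((1+a)x+b\sigma\big)\le b. \tag{7}$$

*2) All soft terminals at level zero.* For this class we prove (4) with $b=2a$. All three smaller configurations belong to the class. The induction hypothesis for the probe allows $\delta=a(1+2\sigma)$.

We claim that $x\le1-\sigma$. Let $L'$ be $L_H$ plus the diagonal matrix of the soft conductances other than $m_v$. The vector $L'u^0$ vanishes outside $A\cup B$, and $h$ vanishes on $A\cup B$. Hence $(u^0)^TL'h=0$. This identity says that $gu^0_v$ equals the current absorbed by $A$ in the probe. The hard terminals in $A\cup B$ absorb $(1-\sigma)g$ in total, which proves the claim.

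Since $(1+2\sigma)(1-\sigma)\le9/8$, the left side of (7) is at most
$$\frac{a}{1-3a}\Big(\frac98(1+a)+6a\Big)\le2a .$$
This closes the first induction.

*3) General configurations.* Every probe belongs to the class in step 2, so we may always take $\delta=3a$. With $b=4a$, the left side of (7) is at most $3a(1+5a)/(1-3a)$. This is at most $4a$ for $a\le1/27$. A second induction gives (4) with $b=4a$, and $J\le2F$ completes the proof. ∎

*Proof of Theorem 1.* *Upper bound.* Since $0\preceq R_G,R_H\preceq I$, we have $\eta\le1$. If $\varepsilon=0$, the graphs have equal cuts and coincide. We may therefore assume $0<\varepsilon<1/225$.

Fix $M$ and put $\Delta=K_G-K_H$ and $q(S)=e_S^T\Delta e_S$. Apply Lemma 1 with no hard terminals and with levels $e_S$. By (2),
$$|q(S)|\le9a\,e_S^T(M-K_H)e_S\le9a\,m(S). \tag{8}$$
For arbitrary sets $S,T$,
$$2e_S^T\Delta e_T=q(S\cup T)+q(S\cap T)-q(S\setminus T)-q(T\setminus S). \tag{9}$$
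Hence $|e_S^T\Delta e_T|\le9a\,m(S\cup T)$.

Given $x\in\mathbb R^n$, let $\chi_t=e_{\{x>t\}}-e_{\{x<-t\}}$ and $\mu(t)=m(\{|x|>t\})$. Then $x=\int_0^\infty\chi_t\,dt$ and $\int_0^\infty t\mu(t)\,dt=\frac12\|x\|_M^2$. For $s\le t$,
$$|\chi_s^T\Delta\chi_t|\le\min\{27a\,\mu(s),\ 2\mu(t)\}.$$
The first bound follows by expanding into four pairs of sets. The second follows from the nonnegativity and row sums of $K_G$ and $K_H$. For $r\ge1$, use the first bound when $t\le rs$ and the second when $t>rs$. Integration gives
$$|x^T\Delta x|\le\Big(27ar+\frac2r\Big)\|x\|_M^2 .$$
Choose $r=\sqrt{2/(27a)}$. Since $\Delta=M^{1/2}(R_G-R_H)M^{1/2}$, we obtain $\|R_G-R_H\|\le2\sqrt{54a}\le15\sqrt\varepsilon$.

*Lower bound.* Take a pair $(A,B)$ attaining $\varepsilon$. By symmetry, assume $g_H(A,B)=g$ and $g_G(A,B)=(1-\varepsilon)g$. Let $u,u'$ be its potentials in $H$ and $G$. Put
$$z=u-\tfrac12\mathbf 1,\qquad z'=u'-\tfrac12\mathbf 1,\qquad M=2\operatorname{diag}\{|(L_Hu)_i|\}.$$
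Then $L_Hz=Mz=Mz'$ and $\|z\|_M^2=g$. It follows that $z^TK_Hz=g/2$. By the Cauchy–Schwarz inequality,
$$z^TK_Gz\ge\frac{(z^TMz')^2}{z'^T(L_G+M)z'}=\frac{g}{2-\varepsilon}.$$
Thus $\eta\ge\frac1{2-\varepsilon}-\frac12\ge\varepsilon/4$. ∎

**Remark 1.** Identity (5) is the usual deletion–contraction interpolation for one edge. It also underlies the spanning tree and forest methods of [14], [15]. The last part of the upper bound is a level-set summation in the spirit of [11]. The new ingredient is the induction (4). It charges the error made at each terminal to the current through that terminal, so the total does not grow with $n$.

**Remark 2.** Cuts and node-to-node conductances cannot replace the full family. Let $H$ have $q\ge3$ layers of $b$ nodes, with unit edges between all pairs in consecutive layers. Obtain $G$ by adding edges of weight $\delta$ between all pairs in the first and last layers.

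The new edges can be routed uniformly through the layers with congestion $\delta$, so cuts change by a factor at most $1+\delta$. A zero-sum vector supported on one layer is a Laplacian eigenvector whose eigenvalue is the weighted degree in that layer. Hence, as $b\to\infty$, the resistance between nodes of degrees $d_i,d_j$ is $(1+o(1))(1/d_i+1/d_j)$ in either graph. These resistances therefore change by a factor at most $1+\delta+o(1)$.

However, the conductance between the end layers grows by the factor $1+\delta(q-1)$. For large $q$, Theorem 1 gives $\eta\ge1/5$, however small $\delta$ is.

### B. All eigenvalues within an absolute constant

Theorem 1 is informative for small $\varepsilon$. The next result needs no smallness. Call the intervals $\pm[2^j,2^{j+1}]$, $j\in\mathbb Z$, *bands*. For $x\in\mathbb R^n$ define
$$\Gamma_G(x)=\sum_{\text{bands }I}|I|^2\,g_G\big(\{x\ge\max I\},\{x\le\min I\}\big).$$
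The graph enters this expression only through its effective conductances.

**Theorem 2 (Eigenvalues & Effective Conductance).** Let $M\succ0$ and $2\le k\le n$, and put
$$\gamma_k=\min_{\dim\mathcal X=k}\ \max_{0\ne x\in\mathcal X}\frac{\Gamma_G(x)}{\|x\|_M^2},$$
with the extrema read as infimum and supremum. Then $\gamma_k\le\lambda_k^G\le40\gamma_k$. In particular, if $g_G(A,B)\le\kappa\,g_H(A,B)$ for all $A,B$, then $\lambda_k^G\le40\kappa\lambda_k^H$ for all $k$ and all $M\succ0$.

*Proof.* The truncation of $x$ to a band, rescaled to $[0,1]$, is admissible in (1). Along an edge, the absolute increments of the truncations add up to $|x_i-x_j|$. Hence $\Gamma_G\le Q_G$, and $\gamma_k\le\lambda_k^G$.

Conversely, let $u_I$ be the potential of the pair associated with the band $I$. Set $x_i'=\min I+|I|u_I(i)$ if $x_i$ is interior to $I$, and $x_i'=x_i$ if $x_i$ is interior to no band. Then $x_ix_i'\ge x_i^2/2$, and the truncation of $x'$ to $I$ is $\min I+|I|u_I$. Therefore
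$$\Gamma_G(x)=\sum_{(i,j)}w^G_{ij}\sum_I d_{ij,I}^2,$$
where $d_{ij,I}$ is the length of the part of $I$ between $x_i'$ and $x_j'$.

Fix an edge and one side of zero. Let $d_1,d_2$ be these lengths for the two outermost bands met on that side. If a third band is met, the second is fully covered, and all bands closer to zero have total length $d_2$. So the total length on this side is at most $d_1+2d_2$. Applying the Cauchy–Schwarz inequality to both sides together gives $Q_G(x')\le10\,\Gamma_G(x)$.

Every $k$-dimensional subspace contains a vector $x\ne0$ that is $M$-orthogonal to the first $k-1$ eigenvectors of $M^{-1}L_G$. For this vector,
$$\tfrac12\|x\|_M^2\le x^TMx'\le\|x\|_M\sqrt{Q_G(x')/\lambda_k^G}.$$
Thus $\lambda_k^G\le40\,\Gamma_G(x)/\|x\|_M^2$. The last assertion follows from $\Gamma_G\le\kappa\Gamma_H$. ∎

**Remark 3.** Dyadic truncation is Maz'ya's device [4]. Here it is applied to one vector orthogonal to the lower modes. No family of $k$ disjoint sets is constructed, and this avoids the dependence on $k$ in [7], [8].

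## IV. Characterizing the graph Laplacian by effective conductance

If $Q_G$ and $Q_H$ agree within a given factor, then by (1) so do all conductances. A size-independent converse would explain Theorems 1 and 2 at once. This section shows that the converse holds only with a logarithmic loss.

**Theorem 3 (Laplacian Comparison).**

(a) If $g_G(A,B)\le\kappa\,g_H(A,B)$ for all $A,B$, then $L_G\preceq64\kappa(3+\log_2n)L_H$.

(b) If $\varepsilon>0$, then for every $x\in\mathbb R^n$,
$$|Q_G(x)-Q_H(x)|\le C\sqrt\varepsilon\,\log(n/\varepsilon)\,\big(Q_G(x)+Q_H(x)\big).$$

*Proof.* See Appendix A. ∎

**Theorem 4 (Necessity of the Logarithm).** For every $\delta\in(0,1)$ there are arbitrarily large isomorphic graphs $G,H$, connected and with positive weights, such that $\varepsilon\le\delta$ and
$$Q_G(x)\ge(1+c\,\delta^2\log n)\,Q_H(x)$$
for some non-constant $x\in\mathbb R^n$.

*Proof.* See Appendix B. ∎

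**Remark 4.** The number $g_G(A,B)$ is a cut weight in the Kron reduction [3] of $G$ onto $A\cup B$. Theorem 3(b) therefore gives a cut criterion for spectral approximation. If all Kron reductions of two graphs have equal cuts up to relative error $o(1/\log^2n)$, then their Laplacians agree within $1+o(1)$. By Theorem 4, an error of order $1/\sqrt{\log n}$ does not suffice.

**Remark 5.** Theorem 4 also bears on the signed graphs of [1]. Subtract the same antagonistic coupling $\tau L_G$ from both Laplacians. The first stays positive semi-definite up to $\tau=1$. The second has a negative eigenvalue once $\tau>1/(1+c\delta^2\log n)$. So two networks can have almost the same response for every inertia assignment, yet tolerate very different amounts of antagonism.

## V. Application to power network dynamics

### A. Modes and frequency response

Consider the lossless structure-preserving model with constant voltage magnitudes [17], [1]. Its linearization at an equilibrium is
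$$M\ddot\theta+D\dot\theta+L\theta=p(t), \tag{10}$$
where $M=\operatorname{diag}\{m_i\}\succeq0$ and $D=\operatorname{diag}\{D_i\}\succ0$. The weights of $L$ are $V_iV_jB_{ij}\cos\theta^e_{ij}$. They are positive when all line angles have magnitude below $\pi/2$. Let $G$ and $H$ describe two such operating points, possibly with different lines, and with the same $M$ and $D$.

For $\omega>0$, put $Y=\mathrm j\omega D-\omega^2M$. Define the normalized frequency response and the damping angle by
$$Z_G=|Y|^{1/2}(L_G+Y)^{-1}|Y|^{1/2},\qquad \zeta=\min_i\arctan\frac{D_i}{\omega m_i}\in(0,\pi/2].$$

**Theorem 5 (Linearized Dynamics & Effective Conductance).** Under these assumptions the following hold.

(a) If $M\succ0$, then $|\lambda_k^G-\lambda_k^H|\le30\sqrt\varepsilon\,(\lambda_k^G+\lambda_k^H)$ for every $k$.

(b) For every $\omega>0$,
$$\|Z_G-Z_H\|\le\frac{135\sqrt\varepsilon}{\sin^2(\zeta/2)}\,\|Z_H\| .$$

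(c) If $M\succ0$, then $\sup_{t\ge0}\|e^{-t\mathcal L_G}-e^{-t\mathcal L_H}\|\le C\sqrt\varepsilon$.

*Proof.* (a) For $k\ge2$, use the inertia matrix $\lambda_k^HM$. The $k$th largest eigenvalues of $R_H$ and $R_G$ are $1/2$ and $\lambda_k^H/(\lambda_k^H+\lambda_k^G)$. By Weyl's inequality they differ by at most $\eta$. Now apply (3).

(b) Write $Y=|Y|U$ with $U$ diagonal and unitary. For either graph put $X=|Y|^{-1/2}L|Y|^{-1/2}$. Then $Z=(X+U)^{-1}$ and $R(|Y|)=(X+I)^{-1}$. The entries of $U$ have arguments in $[0,\pi-\zeta]$. So the Hermitian part of $e^{-\mathrm j(\pi-\zeta)/2}(X+U)$ is at least $\sin(\zeta/2)I$, and $\|Z\|\le1/\sin(\zeta/2)$. The resolvent identity gives
$$Z_G-Z_H=\big(I+Z_G(I-U)\big)(R_G-R_H)\big(I+(I-U)Z_H\big).$$
Hence $\|Z_G-Z_H\|\le9\eta/\sin^2(\zeta/2)$. Finally, $\|Z_H\|\ge1$, because $X_H+U$ preserves the norm of a null vector of $X_H$.

(c) Apply the argument of (b) with $Y=zM/t$ and $|\arg z|\le3\pi/4$, conjugating if necessary. It gives
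$$\|(z+t\mathcal L_G)^{-1}-(z+t\mathcal L_H)^{-1}\|\le C\eta/|z| .$$
Insert this in $e^{-t\mathcal L}=\frac1{2\pi\mathrm j}\int e^z(z+t\mathcal L)^{-1}dz$. The contour consists of the rays $\arg z=\pm3\pi/4$, $|z|\ge1$, joined by the unit arc through $1$. ∎

**Remark 6.** The numbers $\sqrt{\lambda_k}$ are the undamped natural frequencies of (10). Part (c) covers consensus dynamics and reversible Markov chains with a common stationary measure. If the load buses have no dynamics, the theorem can be applied after Kron reduction onto the generators. This reduction preserves the conductances [1, Lemma 4], so only conductances between groups of generators then enter $\varepsilon$.

### B. An illustrative case: optimality of the exponents

For $L_G=(1-\varepsilon)L_H$, simultaneous diagonalization gives $\eta=\varepsilon/4+O(\varepsilon^2)$. So the lower bound in (3) is asymptotically exact.

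For the upper bound, take three nodes with $w_{12}=1/\delta$ in both graphs. In $H$, let $w_{13}=w_{23}=1$. In $G$, let $w_{13}=2$ and omit the edge $(2,3)$. Table I lists all the conductances and shows that $\varepsilon\le2\delta$.

**Table I. Effective conductances in the three-node example**

| $A,\ B$ | $g_H$ | $g_G$ |
|---|---|---|
| $\{1\},\{2\}$ | $1/\delta+1/2$ | $1/\delta$ |
| $\{1\},\{3\}$ | $(2+\delta)/(1+\delta)$ | $2$ |
| $\{2\},\{3\}$ | $(2+\delta)/(1+\delta)$ | $2/(1+2\delta)$ |
| $\{1\},\{2,3\}$ | $1/\delta+1$ | $1/\delta+2$ |
| $\{2\},\{1,3\}$ | $1/\delta+1$ | $1/\delta$ |
| $\{3\},\{1,2\}$ | $2$ | $2$ |

With $M=\operatorname{diag}\{1/\delta,1/\delta,1\}$,
$$\mathcal L=\begin{bmatrix}1&-1&-w_{13}\sqrt\delta\\-1&1&-w_{23}\sqrt\delta\\-w_{13}\sqrt\delta&-w_{23}\sqrt\delta&2\end{bmatrix}+O(\delta).$$
At $\delta=0$ the eigenvalue $2$ is double, with eigenvectors $(1,-1,0)^T/\sqrt2$ and $(0,0,1)^T$. The perturbation couples them with strength $|w_{13}-w_{23}|\sqrt{\delta/2}$. Thus
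$$\lambda_3^H=2+O(\delta),\qquad\lambda_3^G=2+\sqrt{2\delta}+O(\delta).$$
The square root in Theorem 1 and in Theorem 5(a) therefore cannot be improved. It comes from resonance between a light machine and a pair of heavy ones.

## VI. Conclusion and future direction

For connected undirected graphs with positive weights, closeness of all set-to-set effective conductances is equivalent to closeness of the linear response for all inertia assignments. The equivalence is uniform in the network size, and its exponents are optimal. At a fixed tolerance it is weaker than spectral approximation by a factor of order $\log n$.

Three questions remain. The accuracy needed to determine the Laplacian within $1+o(1)$ lies between the orders $1/\log^2n$ and $1/\sqrt{\log n}$. The distance $\varepsilon$ involves exponentially many pairs of sets, and no efficient way to compute it is given here. Lemma 1 uses the maximum principle and reciprocity, so signed and directed graphs need other arguments.

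## Appendix

### A. Proof of Theorem 3

Fix a non-constant $x\in\mathbb R^n$. A *gap* is an interval between consecutive distinct values of $x$. The *length* of an edge $(i,j)$ is $d=|x_i-x_j|$. The scale $s$ ranges over the integer powers of two.

*Part (a).* Consider the intervals $I=[ls,(l+1)s]$, $l\in\mathbb Z$, contained in $[\min x,\max x]$. Put $A_I=\{x\ge\max I\}$ and $B_I=\{x\le\min I\}$. An edge with $2s\le d<4s$ joins $A_I$ to $B_I$ for some such $I$. The total weight of the edges joining two sets is at most their effective conductance. Hence
$$Q_G(x)\le16\kappa\sum_s\sum_Is^2g_H(A_I,B_I).$$

Remove from $I$ all gaps shorter than $s/(2n)$, and call the rest $I'$. Then $|I'|\ge s/2$. The vector $\psi_I(i)=|I'\cap(-\infty,x_i]|/|I'|$ is admissible for $(A_I,B_I)$. Along an edge of $H$ with length $d$, the absolute increments of the vectors $s\psi_I$ are each at most $s$ and sum to at most $2d$. They all vanish if $s>2nd$. So the contribution of this edge to the double sum, per unit weight, is at most
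$$\sum_{s\le2nd}2d\min\{s,2d\}\le4d^2(3+\log_2n).$$
This proves (a).

*Part (b).* We may assume $\varepsilon\le1/28$, since otherwise the bound is trivial for large $C$. Put $w=w^G+w^H$, $Q=Q_G+Q_H$ and $\rho(d)=16\sin^4(d/4)$.

*1) One scale.* We show that for every real vector $y$,
$$\Big|\sum_{(i,j)}(w^G_{ij}-w^H_{ij})\,\rho(y_i-y_j)\Big|\le C\sqrt\varepsilon\,Q(y). \tag{11}$$
Assume that $y$ is non-constant. Choose $m_i=\varepsilon^{-1}\sum_jw_{ij}(y_i-y_j)^2$, so that $m(\mathcal V)=2Q(y)/\varepsilon$. For $t\in\{1/2,1\}$ let $z^t=e^{\mathrm jty}/(\mathrm jt)$, entrywise. Then $Q(z^t)\le Q(y)$, and
$$\sum_{(i,j)}w^G_{ij}\rho(y_i-y_j)=Q_G(z^{1/2})-Q_G(z^1). \tag{12}$$
The identity $L_G=(M-K_G)+L_G(L_G+M)^{-1}L_G$ gives
$$Q_G(z)=z^*(M-K_G)z+N_G(z)^2,\qquad N_G(z)=\max_{h\ne0}\frac{|h^*L_Gz|}{\|h\|_{L_G+M}}. \tag{13}$$

For $h\in\mathbb C^n$ put $\hat h=e^{\mathrm jty}h$. We have $|\hat h_i-\hat h_j|\le|h_i-h_j|+|y_i-y_j||h_j|$, and the same holds with $h$ and $\hat h$ exchanged. By the choice of $M$, their $(L_G+M)$-norms agree within a factor $1+\sqrt\varepsilon$. Also $|(1-e^{-\mathrm jtd})/(\mathrm jt)-d|\le d^2/2$, so
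$$|\hat h^*L_Gz^t-h^*L_Gy|\le\frac\varepsilon2\sum_im_i|h_i|\le\sqrt{\varepsilon Q(y)}\,\|h\|_M .$$
Both $N_G(y)$ and $N_G(z^t)$ are at most $\sqrt{Q(y)}$. It follows that $|N_G(z^t)-N_G(y)|\le C\sqrt{\varepsilon Q(y)}$, and hence
$$|N_G(z^{1/2})^2-N_G(z^1)^2|\le C\sqrt\varepsilon\,Q(y). \tag{14}$$
Relations (12)–(14) also hold for $H$.

It remains to compare the first terms in (13). Let $v$ be the real or imaginary part of $z^t$, so that $|v_i|\le2$. Let $\Delta=K_G-K_H$ and $F(S)=e_S^T(M-K_H)e_S$. Since $F$ is a cut function, $F(S\setminus T)\le F(S)+F(T)$. For nested $S,T$, (8) and (9) therefore give
$$|e_S^T\Delta e_T|\le9a\big(F(S)+F(T)\big).$$
Integrate over the level sets of $v$, using $\Delta\mathbf 1=0$. Then
$$|v^T\Delta v|\le72a\sum_{i<j}(K_H)_{ij}|v_i-v_j|\le72a\sqrt{m(\mathcal V)/2}\,\sqrt{Q_H(v)}\le C\sqrt\varepsilon\,Q(y).$$
The middle step uses the Cauchy–Schwarz inequality and $M-K_H\preceq L_H$. Together with (12)–(14), this proves (11).

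*2) Summing the scales.* We have $s^2\rho(d/s)=16s^2\sin^2\frac d{4s}-4s^2\sin^2\frac d{2s}$. The sum telescopes, so
$$d^2=\sum_ss^2\rho(d/s). \tag{15}$$
Form a vector $x^s$ from $x$ by changing the gaps. Shrink each gap shorter than $\varepsilon s/n$ to zero, and reduce the length of every other gap modulo $4\pi s$. An edge of length $d$ then has length $d_s\le\min\{d,4\pi ns\}$, and $d_s=0$ if $s>nd/\varepsilon$. Hence
$$\sum_sQ(x^s)\le C\log(n/\varepsilon)\,Q(x). \tag{16}$$
Moreover, $d_s\equiv d-r\pmod{4\pi s}$ for some $0\le r\le\min\{d,\varepsilon s\}$. The function $\rho$ has period $4\pi$ and satisfies $|\rho'(u)|\le C\min\{|u|^3,1\}$. Therefore
$$\sum_ss^2|\rho(d/s)-\rho(d_s/s)|\le C\varepsilon\sum_s\min\{d^3/s,\ s^2\}\le C\varepsilon d^2. \tag{17}$$
Apply (11) to $y=x^s/s$, multiply by $s^2$ and sum over $s$. Then (15)–(17) give (b). ∎

### B. Proof of Theorem 4

The graph consists of parallel cycles coupled at many scales, and the isomorphism rotates the cycles by different amounts. The construction is analogous to the rough shears of the heat equation associated with Lip$(1/2)$ boundaries [16].

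Take integers $\ell\ge r\ge1$. Put $\ell_k=4^k\ell$ and $N=\ell_r$. The nodes are the pairs $(x,y)\in\mathbb Z_N\times\{0,1\}^r$, so $n=8^r\ell$. Write $y'\sim_ky$ if $y'$ and $y$ agree in all coordinates after the $k$th. Let $E_k$ average over these $2^k$ points, with $E_0=I$. Let $L_0$ be the Laplacian of the unit-weight cycles in the variable $x$. Define
$$L_H=L_0+\sum_{k=1}^r\ell_k^{-2}(I-E_k),\qquad \phi(y)=\sum_{k=1}^r4^{k-1}y_k,\qquad\Phi(x,y)=(x+\phi(y),y).$$
All norms $\|\cdot\|_p$ below use counting measure.

Let $u$ be the potential of a pair $(A,B)$ in $H$. Put $g=g_H(A,B)$ and $\nu=|L_Hu|$, so that $\|\nu\|_1=2g$.

*1) A bound on the variation between cycles.* Let $u_k=(E_{k-1}-E_k)u$. We claim that
$$\sum_k\ell_k^{-2}\|u_k\|_{3/2}^{3/2}\le Cg. \tag{18}$$
The operators $L_0,E_1,\dots,E_r$ commute, and
$$\Big(L_0+\sum_{j\ge k}\ell_j^{-2}\Big)u_k=(E_{k-1}-E_k)L_Hu .$$
The right side is at most $E_k\nu$ in absolute value. Hence $|u_k|\le(L_0+\ell_k^{-2})^{-1}E_k\nu$.

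On $\mathbb Z$, the kernel of this inverse is $e^{-\alpha|x|}/(2\sinh\alpha)$, where $2\sinh(\alpha/2)=1/\ell_k$. It is at most $\ell_ke^{-|x|/(2\ell_k)}$. The kernel on $\mathbb Z_N$ is its periodization.

A *cell* of level $k$ is the product of an aligned block of $\ell_k$ consecutive values of $x$ with a class of $\sim_k$. The cells of successive levels are nested. Put $\beta_k=2^k/\ell_k$, which is $\ell_k^{-2}$ times the size of a cell. Let $P+i$ be the cell $P$ shifted by $i$ blocks. The kernel bound and $|u_k|\le1$ give, on $P$,
$$|u_k|\le\sum_{i\in\mathbb Z}\min\big\{1,\ Ce^{-|i|/2}\nu(P+i)/\beta_k\big\}. \tag{19}$$

Let $\nu'$ be any nonnegative measure on the nodes. For $z$ in its support, put $t_k(z)=\nu'(P)/\beta_k$, where $P$ is the level-$k$ cell containing $z$. Since $\beta_{k+1}=\beta_k/2$, we have $t_{k+1}\ge2t_k$. Consequently
$$\sum_k\sum_P\beta_k\min\{1,\nu'(P)/\beta_k\}^{3/2}=\sum_z\nu'(z)\sum_k\min\{t_k^{-1},t_k^{1/2}\}\le C\|\nu'\|_1 .$$
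Use this with $\nu'=Ce^{-|i|/2}\nu$, noting that a shift permutes the cells of each level. Minkowski's inequality applied to the sum in (19) now proves (18).

*2) Separation of the scales.* Define
$$a_k(x,y)=2^{-k}\sum_{y'\sim_ky}|u(x,y)-u(x,y')|\le1 .$$
We have $a_k\le|u-E_ku|+E_k|u-E_ku|$, so $\|a_k\|_{3/2}\le2\sum_{j\le k}\|u_j\|_{3/2}$. The weights $\ell_k^{-2}$ decrease geometrically. Young's convolution inequality and (18) thus give
$$\sum_k\ell_k^{-2}\|a_k\|_3^3\le\sum_k\ell_k^{-2}\|a_k\|_{3/2}^{3/2}\le Cg .$$
For $j\le k$, Young's inequality for products gives, pointwise,
$$\frac{a_ja_k}{\ell_j\ell_k}=4^{-(k-j)/3}\big(\ell_j^{-4/3}a_j\big)\big(\ell_k^{-2/3}a_k\big)\le4^{-(k-j)/3}\big(\ell_j^{-2}a_j^{3/2}+\ell_k^{-2}a_k^3\big).$$
Summing over $j\le k$ and over the nodes, we obtain
$$\Big\|\sum_ka_k/\ell_k\Big\|_2^2\le Cg. \tag{20}$$

*3) One rotation.* Let $W$ be the centered Hardy–Littlewood maximal function, along each cycle, of $|u(x+1,y)-u(x,y)|$. The maximal operator is bounded on $\ell^2(\mathbb Z_N)$ by an absolute constant, so $\|W\|_2^2\le Cg$.

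Composition with $\Phi^{\pm1}$ leaves the energy in the cycles unchanged. After a translation in $x$, it replaces each level-$k$ difference $u(x,y)-u(x,y')$ by $u(x+d,y)-u(x,y')$, where $d=\pm(\phi(y)-\phi(y'))$. Since $|d|\le4^k$, the difference changes by at most $3\cdot4^kW(x,y)$. Expanding the squares and using (20) and $r\le\ell$, we get
$$Q_H(u\circ\Phi^{\pm1})\le g+\frac3\ell\Big\langle\sum_k\frac{a_k}{\ell_k},W\Big\rangle+\frac{9r}{2\ell^2}\|W\|_2^2\le\Big(1+\frac{C_0}\ell\Big)g$$
for an absolute constant $C_0\ge1$. By (1), for all $A,B$,
$$g_H(\Phi^{\pm1}A,\Phi^{\pm1}B)\le(1+C_0/\ell)\,g_H(A,B). \tag{21}$$

*4) Conclusion.* Choose $\ell=\lceil C_0r/\delta\rceil$ and define $G$ by $Q_G(v)=Q_H(v\circ\Phi^r)$. Then $G$ is isomorphic to $H$. Iterating (21) in both directions shows that all conductances agree within the factor $e^{C_0r/\ell}\le e^\delta$. Hence $\varepsilon\le1-e^{-\delta}\le\delta$.

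Take $v(x,y)=e^{2\pi\mathrm jx/N}$. Then $Q_H(v)\le n(2\pi/N)^2$, and
$$Q_G(v)-Q_H(v)=\frac n2\sum_k\ell_k^{-2}\,\mathbb E_{y'\sim_ky}\big|e^{2\pi\mathrm jr(\phi(y)-\phi(y'))/N}-1\big|^2,$$
where the expectation is uniform over the pairs with $y'\sim_ky$. Every such pair satisfies $r|\phi(y)-\phi(y')|\le N/3$. With probability $1/2$ we have $y_k\ne y_k'$, and then $|\phi(y)-\phi(y')|\ge4^k/6$. Each of the $r$ terms therefore contributes at least $c(r/\ell)^2Q_H(v)$. This gives
$$Q_G(v)\ge(1+c\delta^2r)\,Q_H(v).$$
The real or the imaginary part of $v$ satisfies the same inequality. Finally, $\log n\le Cr$ once $r\ge\log(1/\delta)$. ∎
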